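# Learnability of Grammars with Random Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbitrary finite exceptions destroy the identifiability of most well-studied families of languages. We show that random exceptions behave very differently, even though there are infinitely many of them and an adversary still orders the text. We characterize identifiability in the limit with high confidence for every random mechanism of exceptions. We then let each string be added with probability $\alpha$, or omitted with probability $\beta$. Every identifiable family of regular languages closed under quotients and intersection remains identifiable whenever $\alpha+\beta<1$. With quotients on one side only, there can be a phase transition, which we locate exactly for suffix grammars. Finally, we learn the reversible and the substitutable context-free languages at all such rates, in polynomial time and from polynomial data.

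**Keywords:** identifiability in the limit, random exceptions, telltale sets, phase transitions, distributional learning

## 1. Introduction

Identification in the limit from positive data (Gold, 1967) has been studied under many kinds of inaccuracy, and Jain et al. (1999) survey the classical results. More recently, Wu and Heinz (2023) filtered out intrusions by their low frequency in the text, Kaelbling et al. (2023) considered systematically incomplete data, and Mehrotra et al. (2025) determined how much contamination is compatible with the weaker task of generation.

Rowen (n.d.), whose article is our starting point, placed the exceptions inside the target language, where their frequency does not give them away. The conclusions there are largely negative. Arbitrary finite omissions make every family with an infinite language unidentifiable. Arbitrary finite augmentations do so as soon as one language contains another with infinitely many strings to spare, which excludes even the Strictly $k$-Local languages. Rowen closes by asking whether these criteria are fundamental or depend on the framework.

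The impossibility proof for augmentations disguises a small language as a larger one by adding a long initial part of the larger one. Such exceptions follow a rule perfectly. Yet what makes Rowen's example "long time no see" exceptional is that no rule accounts for it. We therefore let chance choose the exceptions. Each ungrammatical string is added with probability $\alpha$ and each grammatical string is omitted with probability $\beta$, once and for all. An adversary then presents the resulting language in any order. Persistent noise of this kind has been studied for learners with membership queries (Ron and Rubinfeld, 1995; Khmelnitsky et al., 2022), but we know of no earlier treatment for arbitrary texts.

Our main results are Theorems 13, 17, 20 and 25. Theorem 13 extends Angluin's telltale characterization to every random mechanism of exceptions. Theorem 20 is a zero–one law: a family of regular languages closed under quotients and intersection is identifiable either at all rates with $\alpha+\beta<1$ or at none. This range is optimal, since at $\alpha+\beta=1$ the data are independent of the grammar. Theorem 17 shows that the law fails with one-sided quotients. Suffix grammars tolerate augmentations alone at any rate, but omissions alone only up to rate $1/|\Sigma|$. Theorem 25 gives efficient learners for two central families of grammatical inference. Rowen's condition of MF Distinctness reappears in Theorem 9 as the criterion for learning with no risk of failure.

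## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. An *indexed family* is a sequence $\mathcal L=L_1,L_2,\dots$ of subsets of $\Sigma^*$, possibly with repetitions. Two languages are *finitely distinct* if their symmetric difference is finite. Otherwise they, and their indices, are *rivals*. Following Rowen, $\mathcal L$ is *MF Distinct* if both $L-L'$ and $L'-L$ are infinite for all rivals $L,L'\in\mathcal L$. The *quotients* of $L$ are the languages $u^{-1}Lv^{-1}=\{w\mid uwv\in L\}$. A regular language has finitely many.

A *text* for $K$ is an infinite sequence over $K\cup\{\#\}$ containing every string of $K$, where $\#$ is a pause. A *learner* maps finite sequences to indices, and need not be computable unless we say so. A *telltale set* for $L\in\mathcal L$ is a finite $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$. Every language of a family identifiable in Gold's sense has one (Angluin, 1980).

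Let $\Omega$ be the set of all languages, with its compact product topology. Write $K^{\le n}=K\cap\Sigma^{\le n}$, and define a closed partial order by
$$K'\preceq_n K\iff K^{\le n}\subseteq K'\subseteq K .$$
Call $E\subseteq\Omega$ *checkable* if it is topologically closed and, for some $n$, downward closed under $\preceq_n$. Finite unions and intersections of checkable sets are checkable. So is every event that depends on finitely many strings.

**Lemma 1** *Let $E_1,E_2,\dots$ be checkable sets, each labeled with an index. There is a learner that converges, on every text for every $K\in\bigcup_k E_k$, to the label of the first set containing $K$.*

**Proof** Let $S_t$ be the set of strings seen by time $t$. Output the label of the first $E_k$ with $k\le t$ that contains $S_t$, or 1 if there is none. For each $n$ we eventually have $S_t\preceq_nK$. Hence if $K\in E_k$, then eventually $S_t\in E_k$. If $K\notin E_k$, then eventually $S_t\notin E_k$, because $E_k$ is closed and $S_t\to K$. ■

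The next lemma is the usual step from testing against mixtures to testing against all alternatives at once (see Kraft, 1955).

**Lemma 2** *Let $V\subseteq\mathbb R^d$ be convex. If for every probability vector $\mu$ some $v\in V$ has $\mu\cdot v>c$, then some $v\in V$ has all coordinates at least $c$.*

**Proof** Otherwise a hyperplane separates $V$ from $[c,\infty)^d$. Its normal can be scaled to a probability vector $\mu$, and then $\mu\cdot v\le c$ throughout $V$. ■

We use three results from probability. By the inequality of Hoeffding (1963), the average of $N$ independent $\{0,1\}$-valued variables deviates from its mean by at least $\eta$ in a given direction with probability at most $e^{-2N\eta^2}$. The other two are as follows.

**Theorem 3 (Strassen, 1965)** *Let $P,Q$ be Borel probability measures on $\Omega$, let $R\subseteq\Omega^2$ be closed, and let $0<\varepsilon<1$. If every coupling of $P$ and $Q$ gives $R$ probability less than $\varepsilon$, then some closed $A$ satisfies $P(A)-Q(R[A])>1-\varepsilon$. Here $R[A]=\{K'\mid (K,K')\in R\text{ for some }K\in A\}$.*

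**Theorem 4 (Kahane and Peyrière, 1976)** *Place independent copies of a bounded variable $W\ge0$ of mean 1 on the non-root vertices of the infinite $s$-ary tree, $s\ge2$. Let $Z_n$ be the average, over the $s^n$ paths of length $n$ from the root, of the product along the path. If $\mathbb E[W\ln W]<\ln s$, then $Z_n$ converges in mean. Otherwise $Z_n\to0$ almost surely.*

## 3. Formalizing Random Exceptions

We begin with a definition that allows exceptions to be finite or infinite in number, and correlated in any way.

**Definition 5 (Exception Model)** *An exception model for $\mathcal L$ assigns to each index $i$ a Borel probability measure $P_i$ on $\Omega$. We call $L_i$ the base of a language $K$ drawn from $P_i$.*

*A learner succeeds on $(i,K)$ if, on every text for $K$, only finitely many of its outputs are rivals of $i$. It has confidence $1-\delta$ if, for every $i$, it succeeds on $(i,K)$ for all $K$ in a Borel set of $P_i$-measure at least $1-\delta$. The model is identifiable if for every $\delta>0$ some learner has confidence $1-\delta$.*

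**Definition 6 (Independent Exceptions)** *Fix $\alpha,\beta\ge0$ with $\gamma=1-\alpha-\beta>0$. For a language $M$, let $P_M$ be the law under which strings are present independently, those of $M$ with probability $1-\beta$ and the others with probability $\alpha$. The family $\mathcal L$ is identifiable at rates $(\alpha,\beta)$ if the model $P_i=P_{L_i}$ is identifiable.*

The learner must recover the base up to a finite difference, as in Osherson and Weinstein (1982) and Case and Lynes (1982). In general no more can be asked, since for $\alpha,\beta>0$ finitely distinct bases have mutually absolutely continuous laws.

If $M'\subseteq M$, we can draw $K'\sim P_{M'}$ and $K\sim P_M$ with $K'\subseteq K$, by deciding each string in both languages with the same uniform random number. We call this the *monotone coupling*.

Our first lemma recasts the locking sequences of Blum and Blum (1975). Given a learner, an index $i$ and a finite sequence $\sigma$, let $E_\sigma$ consist of those $K$ that contain the strings of $\sigma$ and for which the learner's output on $\sigma\tau$ is not a rival of $i$ for any finite sequence $\tau$ over $K\cup\{\#\}$.

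**Lemma 7** *Each $E_\sigma$ is closed. If $K\in E_\sigma$, then every subset of $K$ containing the strings of $\sigma$ lies in $E_\sigma$, and the learner fails on $(j,K)$ for every rival $j$ of $i$. If the learner succeeds on $(i,K)$, then $K$ lies in some $E_\sigma$.*

**Proof** Non-membership in $E_\sigma$ is witnessed by the presence or absence of finitely many strings, so $E_\sigma$ is closed. The claim about subsets is immediate. On a text for $K\in E_\sigma$ that begins with $\sigma$, almost all outputs are non-rivals of $i$, and hence rivals of $j$. Finally, suppose $K$ lies in no $E_\sigma$. Alternately append the next entry of a text for $K$ and a sequence that elicits a rival of $i$. The learner fails on the resulting text. ■

A hypothesis that is too small is easy to reject.

**Lemma 8** *For independent exceptions, there are checkable sets $X_{i,r}$ ($i,r\ge1$) such that $P_i(X_{i,r})\ge1-e^{-r}$, and $P_j(X_{i,r})=0$ whenever $L_j-L_i$ is infinite.*

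**Proof** Let $N=\lceil2/\gamma^2\rceil$. Put $K\in X_{i,r}$ if, for every $j$ with $L_j-L_i$ infinite and every $r'\ge r$, the language $K$ contains at most a fraction $\alpha+\gamma/2$ of the first $N(j+r')$ strings of $L_j-L_i$ in length-lexicographic order. This set is closed, and closed under taking subsets. By Hoeffding's inequality, requirement $(j,r')$ fails under $P_i$, and holds under $P_j$, with probability at most $e^{-j-r'}$. These bounds sum to less than $e^{-r}$, and they tend to zero as $r'$ grows. ■

A learner that may never fail gains nothing from randomness.

**Theorem 9** *For independent exceptions with $\alpha>0$, a learner with confidence 1 exists if and only if $\mathcal L$ is MF Distinct.*

**Proof** Suppose $\mathcal L$ is MF Distinct, and label $X_{i,r}$ with $i$. Under $P_j$, almost surely $K$ lies in some $X_{j,r}$ and in no set labeled with a rival of $j$. Lemma 1 gives the learner.

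Conversely, suppose a learner has confidence 1, while $A=L_j-L_i$ is finite and $L_i-L_j$ is infinite. Since $\alpha>0$, Lemma 7 gives $\sigma$ with $P_i(K\in E_\sigma,\ A\subseteq K)>0$. Let $T$ consist of $A$ and the strings of $\sigma$. Condition both $P_i$ and $P_j$ on the presence of $T$, which has positive probability under each. Outside $T$ the monotone coupling applies, and gives $T\subseteq K'\subseteq K$. Hence $P_j(E_\sigma)>0$, although the learner fails for $j$ throughout $E_\sigma$. ■

From now on we allow an arbitrarily small risk $\delta$.

## 4. Mimicry and Shadows

This section characterizes the identifiable exception models, and then puts the characterization in a more convenient form for independent exceptions.

### 4.1. Mimicry

The set $L^{\le n}$ fails to be a telltale set exactly when some other $L'\in\mathcal L$ satisfies $L'\preceq_nL$. We measure how often random rivals can achieve this.

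**Definition 10 (Mimicry and Telltale Tests)** *The mimicry $m_n(i)$ is the supremum of $\Pr[K'\preceq_nK]$ over all joint distributions in which $K$ has law $P_i$ and the law of $K'$ is a finite mixture of the laws of rivals of $i$. It is zero if $i$ has no rivals.*

*An $\varepsilon$-telltale test for $i$ is a checkable set $E$ with $P_i(E)\ge1-\varepsilon$ and $P_j(E)\le\varepsilon$ for every rival $j$ of $i$.*

**Lemma 11** *An exception model is identifiable if and only if every index has an $\varepsilon$-telltale test for every $\varepsilon>0$.*

**Proof** Take a learner with confidence $1-\varepsilon/2$. By Lemma 7, the union of its countably many sets $E_\sigma$ for $i$ has measure at least $1-\varepsilon/2$ under $P_i$, and at most $\varepsilon/2$ under each rival law. A large enough finite subunion is a test.

Conversely, apply Lemma 1 to $\delta2^{-i}$-telltale tests $E_i$, labeled with $i$. Under $P_j$, with probability at least $1-\delta$, the language $K$ lies in $E_j$ and in no $E_i$ with $i$ a rival of $j$. ■

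**Lemma 12** *If $m_n(i)<\varepsilon<1/3$, then $i$ has a $3\varepsilon$-telltale test.*

**Proof** If $i$ has no rivals, take $\Omega$. Otherwise let $\mathcal F$ be the convex set of Borel functions $f:\Omega\to[0,1]$ with $f(K')\ge f(K)$ whenever $K'\preceq_nK$. Write $Pf$ for $\int f\,dP$. For a compact set $A$, let ${\downarrow}A$ be its downward closure under $\preceq_n$. This is a projection of a compact set, so it is checkable.

For each finite mixture $Q$ of rival laws, Theorem 3 gives $A$ with $P_i({\downarrow}A)-Q({\downarrow}A)>1-\varepsilon$. The indicator of ${\downarrow}A$ lies in $\mathcal F$. By Lemma 2, for each $k$ there is $f_k\in\mathcal F$ with $P_if_k-P_jf_k\ge1-\varepsilon$ for all rivals $j\le k$.

The $f_k$ are bounded in $L^2(\bar P)$, where $\bar P=\sum_j2^{-j}P_j$. By weak compactness, Mazur's lemma and passage to a subsequence, there are convex combinations $g_k$ of $f_k,f_{k+1},\dots$ that converge $\bar P$-almost everywhere. Then $f=\liminf g_k$ lies in $\mathcal F$. Dominated convergence gives $P_if-P_jf\ge1-\varepsilon$ for every rival $j$.

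By Markov's inequality, the downward closed set $B=\{f\ge1/2\}$ has $P_i(B)\ge1-2\varepsilon$ and $P_j(B)\le2\varepsilon$. Choose a compact $A\subseteq B$ with $P_i(A)\ge1-3\varepsilon$. Then ${\downarrow}A\subseteq B$ is the required test. ■

**Theorem 13** *An exception model is identifiable if and only if $m_n(i)\to0$ as $n\to\infty$ for every $i$. In that case the learners can be chosen to converge to a single index.*

**Proof** Let $E$ be an $\varepsilon$-telltale test for $i$. For all large $n$ and every joint distribution in Definition 10,
$$\Pr[K'\preceq_nK]\le\Pr[K\notin E]+\Pr[K'\in E]\le2\varepsilon .$$
The rest follows from Lemmas 11 and 12, whose learner is that of Lemma 1. ■

When each $P_i$ is concentrated on $L_i$, this is the known telltale theorem for learning up to finite differences (see Cipriani et al., 2026, Theorem 3.3).

### 4.2. Shadows

For independent exceptions, mimicry comes from limits of rivals. These limits need not belong to the family.

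**Definition 14 (Shadow)** *The set $\mathrm{Sh}(L)$ of shadows of $L\in\mathcal L$ is the closure in $\Omega$ of $\{L'\in\mathcal L\mid L'\subseteq L,\ L-L'\text{ is infinite}\}$. For a Borel probability measure $\mu$ on $\mathrm{Sh}(L)$, let $P_\mu=\int P_M\,d\mu(M)$.*

**Theorem 15** *If $\mathcal L$ is closed under intersection, the following are equivalent.*

*(a) $\mathcal L$ is identifiable at rates $(\alpha,\beta)$.*

*(b) For every $L\in\mathcal L$ and every $\mu$ on $\mathrm{Sh}(L)$, the measures $P_L$ and $P_\mu$ are mutually singular.*

*(c) For every $L\in\mathcal L$ and $\varepsilon>0$, some event $U$ depending on finitely many strings of $L$ has $P_L(U)\ge1-\varepsilon$ and $P_M(U)\le\varepsilon$ for all $M\in\mathrm{Sh}(L)$.*

*If these hold, the rates are rational, and $\mathcal L$ is given by a computable sequence of finite automata, then the learners can be chosen computable.*

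**Proof** (a)⇒(b). Suppose $P_L$ and $P_\mu$ have total variation distance $1-c<1$, and fix $n$. Each shadow agrees up to length $n$ with a rival $L'\subseteq L$. So some finite mixture of the laws of such rivals agrees with $P_\mu$ on $\Sigma^{\le n}$. Draw $L'$ and $K'^{\le n}$ from this mixture, coupled with $K^{\le n}$ so that $K'^{\le n}=K^{\le n}$ with probability at least $c$. Draw the longer strings by the monotone coupling, with fresh randomness. Then $K'\preceq_nK$ with probability at least $c$, contrary to Theorem 13.

(b)⇒(c). Assume $\mathrm{Sh}(L)$ is nonempty, as otherwise $U=\Omega$ will do. Let $d_n(\mu)$ be the total variation distance between the marginals of $P_L$ and $P_\mu$ on $L^{\le n}$. Outside $L$ these measures share an independent factor, so $d_n(\mu)$ increases to 1. Each $d_n$ is continuous on the weakly compact space of measures $\mu$. By Dini's theorem, some $n$ has $d_n(\mu)>1-\varepsilon/2$ for all $\mu$.

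There are finitely many sets $M^{\le n}$. Lemma 2 therefore gives a $[0,1]$-valued function $f$ of $K\cap L^{\le n}$ with $P_Lf-P_Mf\ge1-\varepsilon/2$ for every shadow $M$. Take $U=\{f\ge1/2\}$.

(c)⇒(a). Take $U$ for $L_i$. If $L_i-L_j$ is infinite, then $L_i\cap L_j$ is a shadow, so $P_j(U)=P_{L_i\cap L_j}(U)\le\varepsilon$. Lemma 8 handles the remaining rivals. Thus $U\cap X_{i,r}$ is a $2\varepsilon$-telltale test once $e^{-r}\le\varepsilon$, and Lemma 11 applies.

For the last claim, take $\varepsilon$ rational. Membership of a finite set in $X_{i,r}$ is decidable, since only finitely many requirements are short enough for it to violate. At time $t$, use the first event $U$ on finitely many strings of $L_i$ such that $P_i(U)\ge1-\varepsilon$ and $P_j(U)\le\varepsilon$ for all $j\le t$ with $L_i-L_j$ infinite. This choice is computable, and it stabilizes on an event that works for all $j$. Convergence in Lemma 1 involves only finitely many tests, so it is unaffected. ■

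**Corollary 16** *Let $\mathcal L$ be closed under intersection and $0<\alpha<1$. Then $\mathcal L$ is identifiable at rates $(\alpha,0)$ if and only if $L-M$ is infinite for all $L\in\mathcal L$ and $M\in\mathrm{Sh}(L)$. In particular, the value of $\alpha$ is irrelevant.*

**Proof** The event $K\supseteq L$ has probability 1 under $P_L$, and probability 0 under $P_M$ if $L-M$ is infinite. If $L-M$ is finite, then $P_M\ge\alpha^{|L-M|}P_L$. Apply Theorem 15(b). ■

**Example 1 (The Single Witness Family)** Let $\mathcal L$ consist of $a^*$ and the sets $\{a,\dots,a^n\}$. It is closed under intersection, and the empty string tells $a^*$ apart from the rest. However, $a^+$ is a shadow of $a^*$, and their laws are singular only when $\alpha=\beta=0$. This family tolerates no exceptions at any positive rate.

## 5. Critical Rates

We now determine the tolerable rates for natural families. The outcome depends on whether the family is closed under quotients on one side or on both.

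### 5.1. One-Sided Families

**Example 2 (The Suffix Family)** Let $|\Sigma|=s\ge2$ and $\mathcal S=\{\Sigma^*F\mid F\text{ finite}\}$. A grammar here is a finite list of permitted endings. The family is closed under intersection and under the quotients $Lv^{-1}$, and $F$ is a telltale set for $\Sigma^*F$.

Learning $\mathcal S$ amounts to ruling out a hidden path in a tree. Arias-Castro et al. (2008) analyzed that detection problem, and we borrow their use of the likelihood ratio martingale.

**Theorem 17** *The Suffix Family is identifiable at rates $(\alpha,\beta)$ if and only if $\beta=0$ or*
$$\alpha\ln\frac{\alpha}{1-\beta}+(1-\alpha)\ln\frac{1-\alpha}{\beta}\ \ge\ \ln s, \tag{1}$$
*where $0\ln0=0$. With omissions alone, the condition is $\beta\le1/s$.*

**Proof** A *ray from $w$* is a set $\{a_1w,\ a_2a_1w,\ \dots\}$ with each $a_k\in\Sigma$. Let $L=\Sigma^*F$ with $F\subseteq\Sigma^{\le m}$. We claim that every shadow of $L$ avoids a ray from some $w\in L\cap\Sigma^m$.

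A string of length at least $m$ lies in $L$ exactly when its suffix of length $m$ does, and the complement of any $L'\in\mathcal S$ is closed under suffixes. König's lemma therefore proves the claim for rivals $L'\subseteq L$. It passes to limits because the space of these rays is compact. Each such ray lies in $L$, so when $\beta=0$ the event $K\supseteq L$ verifies Theorem 15(b).

Let $\beta>0$. Put $W(x)=\alpha/(1-\beta)$ if $x\in K$, and $W(x)=(1-\alpha)/\beta$ otherwise. Under $P_L$, the variables $W(x)$ for $x\in L$ are independent with mean 1, and $\mathbb E[W\ln W]$ is the left side of (1). If $\pi$ consists of the first $n$ strings of a ray from $w\in L$, then $\prod_{x\in\pi}W(x)$ is the density of $P_{L-\pi}$ with respect to $P_L$. Let $Z_n^w$ be the average of these $s^n$ products.

Suppose (1) holds, and let $U_w=\{Z_n^w\le\varepsilon\}$. By Theorem 4, $P_L(U_w)\to1$. The average of $P_{L-\pi}(U_w)$ over $\pi$ equals $\int_{U_w}Z_n^w\,dP_L\le\varepsilon$. Tree automorphisms preserve $Z_n^w$ and permute the paths transitively, so every term of this average is at most $\varepsilon$.

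Adding strings to $K$ cannot increase $Z_n^w$. The monotone coupling thus gives $P_M(U_w)\le\varepsilon$ whenever $M\subseteq L-\pi$. For large $n$, the intersection of the $U_w$ over $w\in L\cap\Sigma^m$ verifies Theorem 15(c).

Suppose (1) fails, and take $L=\Sigma^*$. For a ray $\rho=\{a_1,a_2a_1,\dots\}$, the languages
$$\Sigma^*\{b\,a_{k-1}\cdots a_1\mid 1\le k\le n,\ b\in\Sigma-\{a_k\}\}$$
are rivals of $L$ that converge to $\Sigma^+-\rho$. Let $\mu$ be the law of this shadow for a uniformly random ray. On $\Sigma^{\le n}$, the density of $P_\mu$ with respect to $P_L$ is $W(\lambda)Z_n^\lambda$, which converges in mean by Theorem 4. So $P_\mu$ is absolutely continuous with respect to $P_L$, and Theorem 15(b) fails. ■

### 5.2. Two-Sided Families

A shadow in the Suffix Family can hide because it lacks only about $n$ strings up to length $n$, and has exponentially many places to put them. We show that two-sided quotients prevent this. A shadow must either follow one of countably many periodic patterns, or lack so many strings that an exponential search finds them.

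Let $\mathcal L$ be a family of regular languages closed under quotients, in which no language is its own shadow. Fix $L\in\mathcal L$. Since $L$ has finitely many quotients, there is an $m$ with the following property: if $Q$ is a quotient of $L$ and $Q'\in\mathcal L$ is a subset of $Q$ with $Q-Q'$ infinite, then $Q-Q'$ contains a string of length at most $m$. Put $h=m+1$, and define the *blocks*
$$B(u,v)=L\cap u\Sigma^{\le m}v .$$

**Lemma 18** *For each $M\in\mathrm{Sh}(L)$ there are a right-infinite word $x$ and a left-infinite word $y$ such that $B(u,v)\not\subseteq M$ for every finite prefix $u$ of $x$ and every finite suffix $v$ of $y$.*

**Proof** Fix $n$. Choose a rival $L'\subseteq L$ in $\mathcal L$ that agrees with $M$ up to length $2n+m$, and let $D=L-L'$. By the pigeonhole principle, $u_n^{-1}Dv_n^{-1}$ is infinite for some $u_n,v_n\in\Sigma^n$.

Let $u$ be a prefix of $u_n$ and $v$ a suffix of $v_n$. Then $u^{-1}Dv^{-1}=u^{-1}Lv^{-1}-u^{-1}L'v^{-1}$ is infinite too. It therefore contains some $t$ with $|t|\le m$, and $utv\in B(u,v)-M$. Since such a pair $(u_n,v_n)$ exists for every $n$, König's lemma gives $x$ and $y$. ■

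Blocks can overlap heavily, so that one missing string accounts for many of them. The next lemma shows that only periodicity can make this serious.

**Lemma 19** *Let $x$ be a right-infinite word that is not ultimately periodic, and let $c\ge1$ be an integer. Then $x$ has a finite prefix $u$ with the following property. For every nonempty string $v$, at least $c|v|$ of the sets $u'\Sigma^{\le m}v'$, with $u'$ a prefix of $u$ and $v'$ a suffix of $v$, are pairwise disjoint.*

**Proof** Say that $p\ge1$ is a period of a string if any two of its letters at distance $p$ are equal. Every tail of $x$ has a finite prefix with no period $p\le2h$, since otherwise that tail would be periodic. We can thus choose prefixes $u_0,\dots,u_k$ of $x$, with $k=2hc$, such that
$$u_{i+1}=u_ig_iz_i,\qquad |g_i|=m,\qquad z_i\text{ has no period }p\le2h .$$
Set $u=u_k$. Let $|v|=n$, and let $v_j$ be the suffix of $v$ of length $j$.

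For $i<k$ and $1\le j\le n$, call $(i,j)$ *spoiled* if an occurrence of $z_i$ starts within the first $h$ positions of $v_j$. We have $|z_i|>2h$, and distinct occurrences of $z_i$ start more than $2h$ apart. So $v$ has at most $n/2h$ occurrences of $z_i$, each of which spoils at most $h$ values of $j$. For each $i$, at least $n/2$ values are therefore unspoiled. Keep at least $n/2h$ of them that are congruent modulo $h$.

We have kept at least $cn$ pairs, and we claim their sets $u_i\Sigma^{\le m}v_j$ are disjoint. Two with the same $i$ contain strings of different lengths. Suppose instead that $u_itv_j$, with $|t|\le m$, also begins with $u_{i'}$ for some $i'>i$. Then $tv_j$ begins with $g_iz_i$. So $z_i$ occurs in $v_j$ after exactly $m-|t|$ letters, and $(i,j)$ is spoiled. ■

These lemmas combine to give the zero–one law.

**Theorem 20** *Let $\mathcal L$ be a family of regular languages closed under quotients and intersection. The following are equivalent.*

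*(a) $\mathcal L$ is identifiable at some rates.*

*(b) No language of $\mathcal L$ is its own shadow.*

*(c) $\mathcal L$ is identifiable at all rates with $\alpha+\beta<1$.*

*In particular, (c) holds if $\mathcal L$ is identifiable in Gold's sense.*

**Proof** Theorem 15 gives (a)⇒(b), and (c)⇒(a) is trivial. A language with a telltale set is not its own shadow, which reduces the last statement to (b)⇒(c).

Assume (b), and fix $L$, $m$ and $h$ as above. We construct a Borel set $G$ with $P_L(G)=1$ and $P_M(G)=0$ for every shadow $M$. Theorem 15(b) then finishes the proof.

Let $b=|\Sigma^{\le m}|$ and $\eta=\gamma/2b$. Choose an integer $c\ge1$ with $2\eta^2c>\ln|\Sigma|$. Call $K$ *thin* on a finite set $Z\subseteq L$ if $|K\cap Z|\le(1-\beta-\eta)|Z|$. If $Z$ is a union of $k$ disjoint nonempty blocks, then $k\le|Z|\le bk$, and Hoeffding's inequality gives
$$P_L(K\text{ is thin on }Z)\le e^{-2\eta^2k}. \tag{2}$$
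If none of these blocks is contained in $M$, then $M$ lacks at least a fraction $1/b$ of $Z$. Under $P_M$, the expected fraction of $Z$ present is then at most $1-\beta-2\eta$, so
$$P_M(K\text{ is not thin on }Z)\le e^{-2\eta^2k}. \tag{3}$$

We now fix two collections of such unions, independently of any shadow.

- For each ultimately periodic $x$ and each $n\ge1$, let $Z_{x,n}$ be the union of the disjoint blocks $B(u,\lambda)$, where $u$ runs over the prefixes of $x$ of lengths $0,h,\dots,(n-1)h$. It is defined only when all these blocks are nonempty.
- For each string $u$ and nonempty string $v$, choose a union $Z'_{u,v}$ of $c|v|$ disjoint nonempty blocks $B(u',v')$, with $u'$ a prefix of $u$ and $v'$ a suffix of $v$. It is defined only when such blocks exist.

Let $G$ consist of those $K$ such that, for each $x$, $K$ is thin on $Z_{x,n}$ for only finitely many $n$, and, for each $u$, $K$ is thin on $Z'_{u,v}$ for only finitely many $v$. Both $\sum_ne^{-2\eta^2n}$ and $\sum_n|\Sigma|^ne^{-2\eta^2cn}$ converge, and there are countably many choices of $x$ and $u$. By (2) and the Borel–Cantelli lemma, $P_L(G)=1$.

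Let $M$ be a shadow, with $x,y$ from Lemma 18. If $x$ is ultimately periodic, every $Z_{x,n}$ is defined, and none of its blocks lies in $M$. Otherwise take $u$ from Lemma 19. Then $Z'_{u,v}$ is defined for every nonempty suffix $v$ of $y$. Whichever blocks were chosen for it, none lies in $M$. In either case, (3) and the Borel–Cantelli lemma show that $P_M$-almost every $K$ is thin on all but finitely many terms of the relevant sequence. Hence $P_M(G)=0$. ■

**Example 3 (The Reversible Families)** A regular language $L$ is *$k$-reversible* if $u^{-1}L=u'^{-1}L$ whenever these quotients intersect and $u,u'$ share a suffix of length $k$. Quotients and intersections preserve this condition, and the family is identifiable for each $k$ (Angluin, 1982). Theorem 20 therefore applies.

It also applies to the languages closed under inserting symbols. Each of these is generated by finitely many minimal strings (Higman, 1952), which form a telltale set. Finally, a finite family of regular languages stays finite when closed under quotients and intersection, and identifiability passes to subfamilies by Theorem 13. So the Strictly $k$-Local languages are identifiable at all rates.

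### 5.3. Finite Exceptions Revisited

Blocks also measure how many adversarial augmentations these families can bear in Rowen's own setting, where the whole language must be identified exactly. For $f:\mathbb N\to\mathbb N$, let $\mathcal L^{+f}$ consist of all $L\cup F$ with $L\in\mathcal L$, $F$ finite, and $|F^{\le n}|\le f(n)$ for every $n$.

**Theorem 21** *Let $\mathcal L$ be as in Theorem 20, with a telltale set for each language. If $f(n)=o(n)$, then every language of $\mathcal L^{+f}$ has a telltale set. For the 0-reversible languages, this fails for $f(n)=\lfloor\varepsilon n\rfloor$ with any $\varepsilon>0$.*

**Proof** Fix $K=L\cup F$. Choose $m$ so that $Q^{\le m}$ is a telltale set for each quotient $Q$ of $L$. Then choose $n$ with $F\subseteq\Sigma^{\le n}$ and $\lfloor n/(m+1)\rfloor>f(n)$. Suppose $L'\cup F'\in\mathcal L^{+f}$ contains $K^{\le n}$ but not $K$. Then some $w\in L-L'$ is longer than $n$.

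For every prefix $u$ of $w$ we have $u^{-1}(L\cap L')\subsetneq u^{-1}L$, so $L-L'$ meets $u\Sigma^{\le m}$. Thus $(L-L')^{\le n}\subseteq F'$ has more than $f(n)$ elements, which is impossible. So $K^{\le n}$ is a telltale set.

For the second claim, take an integer $r\ge1/\varepsilon$. Both $\emptyset$ and $a^r(a^{r+1})^*$ are 0-reversible. Every finite subset of the latter is a permitted augmentation of the former, so the latter has no telltale set. ■

## 6. Learning Strategies

The tests in Theorem 20 may be very large. This section gives efficient learners for the $k$-reversible languages, with $k$ fixed, and for the substitutable context-free languages of Clark and Eyraud (2007). These learners output grammars in place of indices.

A language $L\subseteq\Sigma^+$ is *substitutable* if any two nonempty strings that share a context in $L$ are *congruent*, meaning that they have the same contexts in $L$. The *size* of a reversible target is the number of states in its minimal automaton. The size of a context-free target is $g+\tau$, where a reduced grammar for it in Chomsky normal form has $g$ rules, and each nonterminal derives a string of length at most $\tau$. Dependence on $\tau$ is needed even without exceptions.

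The strategy is to judge a string by its pumped variants, in the spirit of self-correction (Blum et al., 1993), and to pass the approved strings to an ordinary learner.

**Definition 22 (Pump)** *A pump is a tuple $p=(u,x,w,y,v)$ of strings with $xy\ne\lambda$. Its size is $|p|=|uxwyv|$, and its members are the distinct strings $p_i=ux^iwy^iv$ for $i\ge0$. In the substitutable case we require $w\ne\lambda$. In the $k$-reversible case we require that $w=y=\lambda$ and that $u$ and $ux$ share a suffix of length $k$.*

**Lemma 23** *Let $L$ belong to the family in question, let $p$ be a pump with $p_0\notin L$, and let $R$ divide $N$. For some $1\le d\le R$, at most $N/R$ of the strings $p_0,p_d,\dots,p_{(N-1)d}$ lie in $L$.*

**Proof** Suppose $p_i,p_{i+d}\in L$ for some $i$ and some $1\le d\le R$. In the substitutable case, $w$ and $x^dwy^d$ share the context $(ux^i,y^iv)$, so they are congruent. In the reversible case, $u$ and $ux^d$ share their last $k$ symbols and the continuation $x^iv$, so they have the same left quotient. Either way, $p_j\in L$ if and only if $p_{j+d}\in L$, for all $j\ge0$. Hence no $p_{jd}$ lies in $L$.

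If there are no such $i$ and $d$, then $L$ contains at most one of any $R$ consecutive members, and $d=1$ works. ■

The next lemma adapts the characteristic samples of Angluin and of Clark and Eyraud so that they use only pumpable strings.

**Lemma 24** *For each of the two families there is a polynomial-time map from finite sets $Y$ to grammars $\Gamma(Y)$ with the following properties, for every target $L$.*

*(a) If $Y\subseteq L$, then $\Gamma(Y)$ generates a subset of $L$.*

*(b) There is a set $\Pi$ of pumps, of total size polynomial in the size of $L$, all of whose members lie in $L$. If $\{p_0\mid p\in\Pi\}\subseteq Y\subseteq L$, then $\Gamma(Y)$ generates all but finitely many strings of $L$.*

**Proof** For finite $L$ take $\Pi=\emptyset$, so in (b) we assume that $L$ is infinite.

*The substitutable case.* We use the grammar of Clark and Eyraud. It has a nonterminal $[z]$ for each nonempty substring $z$ of a string in $Y$, and start symbols $[z]$ for $z\in Y$. Its rules are $[zz']\to[z][z']$, $[a]\to a$ for letters $a$, and $[z]\to[z']$ whenever $z,z'$ share a context in $Y$. If $Y\subseteq L$, then by induction $[z]$ derives only strings congruent to $z$. This proves (a).

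Call a nonterminal $X$ of the target grammar *recursive* if $X\Rightarrow^+xXy$ for some terminal strings $x,y$. Following a simple cycle, we can arrange $1\le|xy|\le g\tau$. Let $L^\circ$ be the set of strings having a parse tree that contains a recursive nonterminal. All other parse trees have bounded height, so $L-L^\circ$ is finite. Each $z\in L^\circ$ is $p_0$ for a pump of size at most $|z|+g\tau$ with all members in $L$.

To generate $L^\circ$, add a marked copy $X'$ of each nonterminal. For each rule $X\to X_1X_2$, add $X'\to X_1'X_2$ and $X'\to X_1X_2'$. For each rule $X\to\omega$ with $X$ recursive, add $X'\to\omega$. Start from the marked start symbol $S'$, and delete useless nonterminals. There are at most $4g$ rules. Following simple paths shows that each nonterminal $A$ has a yield $z_A$ of length $O(g\tau)$ and a context $(u_A,v_A)$ of length $O(g^2\tau)$. Give $S'$ the empty context.

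Let $C\subseteq L^\circ$ contain $u_Az_Av_A$ for each $A$, the string $u_Az_{A_1}z_{A_2}v_A$ for each rule $A\to A_1A_2$, and $u_Aav_A$ for each rule $A\to a$. If $C\subseteq Y$, then $\Gamma(Y)$ simulates these rules by
$$[z_A]\Rightarrow[z_{A_1}z_{A_2}]\Rightarrow[z_{A_1}][z_{A_2}],\qquad [z_A]\Rightarrow[a]\Rightarrow a,$$
and $[z_{S'}]$ is a start symbol. So it generates all of $L^\circ$. Let $\Pi$ contain one pump as above for each string of $C$.

*The reversible case.* Let $\Gamma(Y)$ describe the smallest $k$-reversible language containing $Y$, which exists and is computable in polynomial time (Angluin, 1982). This gives (a).

Refine the target automaton so that it remembers the last $k$ symbols read, or the whole input if that is shorter. Let $L^\circ$ consist of the strings of $L$ whose run visits a state lying on a cycle. Then $L-L^\circ$ is finite. Each string of $L^\circ$ is $p_0$ for a pump with all members in $L$, where $x$ labels a simple cycle.

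One further bit of memory gives an automaton for $L^\circ$, from which we delete useless states. For each state $r$, choose a shortest string $u_r$ reaching it and a shortest string $v_r$ accepted from it. Let $C$ contain each $u_rv_r$, and $u_rav_{r'}$ for each transition $r\xrightarrow{a}r'$.

Let $H\supseteq C$ be $k$-reversible. The strings $u_ra$ and $u_{r'}$ are equal or share their last $k$ symbols, and both have the continuation $v_{r'}$. So they have the same left quotient in $H$. By induction, every string reaching $r$ has the same left quotient as $u_r$. Accepting states have $v_r=\lambda$, so $L^\circ\subseteq H$. Again take one pump for each string of $C$. ■

The resulting learner needs only upper bounds on the rates, and it also tolerates some arbitrary exceptions.

**Theorem 25** *For each of the two families there is an algorithm, given rational $\alpha,\beta$, a risk $0<\delta<1$ and an integer $q\ge0$, with the following guarantee. Let $L$ be a target. Let $K_0$ contain strings independently, those of $L$ with probability at least $1-\beta$ and the others with probability at most $\alpha$. There is a finite $T\subseteq L$, not depending on $K_0$, such that with probability at least $1-\delta$, for every $K$ with $|K\triangle K_0|\le q$ and every text for $K$:*

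*(a) every output generates a subset of $L$;*

*(b) once $T\cap K$ has appeared, every output generates all but finitely many strings of $L$.*

*The total length of $T$ is polynomial in the size of $L$, $1/\gamma$, $q$ and $\log(1/\delta)$. The time per output is polynomial in the input length, $1/\gamma$, $q$ and $\log(1/\delta)$.*

**Proof** Let $R=\lceil4/\gamma\rceil$ and
$$N(\ell)=R^2\bigl(q+\ell\lceil\log_2(32|\Sigma|)\rceil+\lceil\log_2(2R/\delta)\rceil\bigr).$$
For a pump $p$ and $1\le d\le R$, let $I(p,d)=\{p_{jd}\mid0\le j<N(|p|)\}$. Say that a set *confirms* $p$ if it contains at least a fraction $\alpha+5\gamma/8$ of $I(p,d)$ for every such $d$. Having seen the set $S$, the algorithm outputs $\Gamma(Y)$, where $Y=\{p_0\mid S\text{ confirms }p\}$.

A confirmed pump has some member $p_i\in S$ with $i\ge1$. The pump is determined by that string, the number $i$, and the lengths of $u,x,w,y$. So all candidates can be listed and tested in polynomial time.

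There are at most $|\Sigma|^\ell(\ell+1)^4\le(16|\Sigma|)^\ell$ pumps of size $\ell$. By Hoeffding's inequality, the probability that the fraction of some $I(p,d)$ lying in $K_0$ deviates from its mean by $\gamma/4$ or more is at most
$$\sum_{\ell\ge1}(16|\Sigma|)^\ell\cdot2R\,e^{-N(\ell)\gamma^2/8}\le\sum_{\ell\ge1}\delta2^{-\ell}=\delta .$$
Assume there is no such deviation. Passing from $K_0$ to $K$ changes each fraction by at most $1/R^2\le\gamma/8$.

If $p_0\notin L$, Lemma 23 gives a $d$ for which the mean is at most $\alpha+\gamma/4$. The fraction in $K$ is then below $\alpha+5\gamma/8$, so no subset of $K$ confirms $p$. Hence $Y\subseteq L$ at all times, and Lemma 24(a) gives (a).

If all members of $p$ lie in $L$, each mean is at least $\alpha+\gamma$, so $K$ confirms $p$. Let $T$ be the union of the sets $I(p,d)$ over $p\in\Pi$ and $d\le R$. Its total length is polynomial. Once $T\cap K$ has appeared, every $p\in\Pi$ is confirmed, and Lemma 24(b) gives (b). ■

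When $\alpha=\beta=0$ and $K=L\cup F$ with $|F|\le q$, adding the observed strings to each output identifies $K$ exactly, exceptions included.

## 7. Discussion

Rowen asked whether the criteria for learning with exceptions survive a change of framework. MF Distinctness does survive if the learner must never fail (Theorem 9). Once any positive risk is allowed, it gives way to vanishing mimicry (Theorem 13), which many standard families satisfy at every rate (Theorems 20 and 25).

### 7.1. Two Kinds of Exceptions

The asymmetry between omission and augmentation persists in a quantitative form. In a family closed under intersection, augmentations alone are tolerable at every positive rate or at none (Corollary 16). Omissions alone can have a critical rate strictly between 0 and 1 (Theorem 17). Over 26 letters, suffix grammars remain identifiable when 99% of the ungrammatical strings are added, but not when 4% of the grammatical strings are omitted.

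### 7.2. Linguistic Applications

The Tolerance Principle (Yang, 2016) judges a rule by the number of its exceptions, on grounds of processing cost. For identifiability, their arrangement matters far more than their number. The reversible languages cannot bear a linear number of adversarial augmentations up to length $n$ (Theorem 21), yet they bear exponentially many random ones. The learner of Theorem 25 resembles the substitution test that exposes "long time no see": it generalizes from a form only when enough systematic variants of that form are attested.

### 7.3. Open Questions

Theorem 20 assumes that the rates are known and uniform, while Theorem 25 needs only upper bounds. We do not know whether upper bounds suffice for every family covered by Theorem 20. We also do not know which closure properties give a zero–one law for context-free families. Finally, Theorem 13 concerns unrestricted learners, and we have made it effective only in the settings of Theorems 15 and 25.
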